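# Shuffling Bits Is Cheaper Than Shuffling Trits: Alphabet Size in $d_\sigma$-Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d_\sigma$-private shuffler hides the order of the responses inside each of many overlapping groups. Its permutation is drawn without looking at the responses, so the number of possible responses might seem irrelevant. We show that it changes the optimal utility by a polynomial factor once a small failure probability $\delta$ is allowed. Consider a $d$-dimensional population with groups of size about $m$ and privacy parameter $\alpha$. With three or more possible responses, the average response must travel $\widetilde\Theta(\sqrt m/\alpha)$ group radii. With two, the optimum is $\widetilde\Theta(m^{1/(d+2)}/\alpha)$, and we give a polynomial-time shuffler that attains it. With $\delta=0$ the distinction disappears, and the optimum is $\Theta(m/\alpha)$ for every alphabet. The lower bounds hold for all data-independent shufflers.

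## 1 Introduction

Local differential privacy (LDP) randomizes each response but leaves it attached to its sender. An adversary can therefore learn about a person from the responses of the people around her. Meehan et al. (2022) introduced $d_\sigma$-privacy to limit such attacks. Each data owner has a group, and a shuffler permutes the responses so that their original order within any group is hard to detect. The released sequence remains useful for local analysis as long as responses stay close to where they started. Consider an example.

> **Problem.** A health department wants to map vaccination across a large city. Each resident's group consists of the roughly $m$ people who live within a short walk. The shuffler must protect all these groups while moving the responses as little as possible.

The department is choosing between two forms.

> **Form 1.** The possible answers are *yes* and *no*.

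> **Form 2.** The possible answers are *yes*, *no* and *prefer not to say*.

The mechanism of Meehan et al. treats the two forms alike, because its permutation is independent of the data. This independence is valuable: the permutation can be prepared in advance and applied to encrypted responses. Their privacy definition, however, quantifies over sequences from a given alphabet. We therefore ask: ***can a shuffler that never reads the responses benefit from knowing that they are binary?***

It can. The table gives the optimal average distance travelled by a response, in group radii. The city has $d=2$. Each entry is capped by the diameter of the population, and $\widetilde\Theta$ hides at most one factor of $\log(1/\delta)$.

| | two symbols | three or more symbols |
|---|---|---|
| $\delta=0$ | $\Theta(m/\alpha)$ | $\Theta(m/\alpha)$ |
| small $\delta>0$ | $\widetilde\Theta(m^{1/(d+2)}/\alpha)$ | $\widetilde\Theta(m^{1/2}/\alpha)$ |

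In the city, the third answer raises the distance from $m^{1/4}$ to $m^{1/2}$. Further answers do not change the exponent. We make two contributions.

- **A shuffler for binary responses.** We improve polynomially on the $\sqrt m$ rate that follows from known composition and amplification theorems. The shuffler uses correlated randomness that turns any concentration of a rare symbol into noise of the size needed to hide it (Sec. 4.4).
- **Matching lower bounds.** We show that all three exponents are optimal, as is the dependence on $\alpha$. For $\delta>0$ the bounds hold in every neighborhood separately, even against an adversary who sees only one regional total (Sec. 4.3).

## 2 Related Work

Meehan et al. (2022) define $d_\sigma$-privacy with $\delta=0$ and achieve it with a Mallows model. We differ in that we (1) compare all data-independent shufflers and (2) let the alphabet and $\delta$ vary. The displacement of particular Mallows-type permutations was determined by Fyodorov and Muirhead (2018).

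The closest upper bounds come from metric privacy. One can perturb each location independently, as in geo-indistinguishability (Andrés et al., 2013). Moving $m$ items then costs about $\sqrt m$ times as much privacy as moving one. This follows from advanced composition (Dwork et al., 2010), and Imola et al. (2024) prove a general version for shuffled items under the earth mover's distance. Our Thm. 4.4 is a direct application of these ideas and serves as the baseline. Mechanisms for Blowfish privacy (Haney et al., 2015) also hide small changes of location, but they read the data and add noise to it.

We borrow several ideas. Lemma A.2 uses the privacy blanket of Balle et al. (2019). Filling the rest of the dataset with a third symbol is used by Feldman et al. (2023) in a lower bound for shuffled randomized response. Thm. 4.3 is a packing argument in the style of Hardt and Talwar (2010). Noise whose scale varies slowly with the data goes back to Nissim et al. (2007), although our shuffler must produce it without seeing the data.

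Exponents involving $d+2$ also arise in the single-message shuffle model (Balle et al., 2019; Wang et al., 2024), and Shvets (2026) studies growing alphabets in that model. Those works concern a uniform shuffler and a change to one user's input.

## 3 Background

**Notations.** There are $n$ data owners, identified with the positions $[n]$. Their responses form a sequence $\mathbf y\in\mathcal Y^n$, and $q=|\mathcal Y|$. For random variables, $X\approx_{\epsilon,\eta}X'$ means that $\Pr[X\in O]\le e^\epsilon\Pr[X'\in O]+\eta$ for every event $O$, and likewise with $X,X'$ exchanged.

### 3.1 $d_\sigma$-privacy

A *shuffler* is a random permutation $\pi$ of $[n]$ whose law does not depend on $\mathbf y$. Its output $\mathcal A(\mathbf y)$ holds $y_i$ at position $\pi(i)$. Fix a collection $\mathcal G$ of groups $G\subseteq[n]$. A *move* permutes the entries of a sequence within one group. Two sequences that differ by a move are *neighbors*.

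**Definition 3.1.** A shuffler is *$(\alpha,\delta)$-$d_\sigma$-private on $q$ symbols* if $\mathcal A(\mathbf y)\approx_{\alpha,\delta}\mathcal A(\mathbf y')$ for all neighbors $\mathbf y,\mathbf y'\in\mathcal Y^n$.

For $\delta=0$ this is the definition of Meehan et al. We add the usual relaxation by $\delta$, and write $(\alpha,\delta)$-private for short.

### 3.2 Standard Tools

The relation $\approx$ survives post-processing. If two sequences are $t$ moves apart, their outputs satisfy $\approx_{t\alpha,\,te^{t\alpha}\delta}$.

We also use composition (Dwork et al., 2010). Suppose two product distributions differ in $k$ coordinates, and in each of these the probability ratios lie in $[e^{-\epsilon},e^{\epsilon}]$. Then they satisfy $\approx_{k\epsilon,0}$. For every $\delta\in(0,1)$ they also satisfy $\approx_{\epsilon',\delta}$ with
$$\epsilon'=\epsilon\sqrt{2k\log(1/\delta)}+k\epsilon(e^\epsilon-1).$$

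## 4 Alphabet Size and Shuffling

This section states the results and describes the mechanism. The proofs are in the appendix.

### 4.1 Problem Setting

The owners are partitioned into *blocks*, which are the vertices of a connected graph of diameter $L$. We write $\operatorname{dist}$ for the graph distance and extend it to owners through their blocks. The ball $B(v,s)$ is the set of owners within distance $s$ of block $v$.

**Definition 4.1 (Regular population).** Let $d,K\ge1$ be real. The population is *$(d,K)$-regular with block size $m$* if:

1. every block has at least $m$ owners;
2. $K^{-1}ms^d\le|B(v,s)|\le Kms^d$ for all $v$ and $1\le s\le L$;
3. any two adjacent blocks lie in a common group, and every group has diameter at most $K$.

For example, spread the owners evenly over a square and let their groups be the discs of radius $r$ around them. Squares of side $r/3$ then serve as blocks, and $d=2$. Age brackets and time windows give $d=1$.

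Throughout, the population is regular and $0<\alpha\le1$. All constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$ and $K$. We assume that $m$ and $L$ exceed a sufficiently large constant. Note that blocks and groups have $O(m)$ members.

**Definition 4.2 (Displacement).** The displacement of a shuffler is $\frac1n\sum_i\mathbb E\operatorname{dist}(i,\pi(i))$. Let $D_q(\alpha,\delta)$ be the least displacement of a shuffler that is $(\alpha,\delta)$-private on $q$ symbols.

### 4.2 The Optimal Displacement

**Theorem 4.1.** *Let $0<\delta\le\alpha^{2d+1}/m^4$. For two symbols,*
$$\min\Big\{L,\frac{m^{1/(d+2)}}{\alpha}\Big\}\lesssim D_2(\alpha,\delta)\lesssim\min\Big\{L,\frac{m^{1/(d+2)}\log(1/\delta)}{\alpha}\Big\}.$$
*For every $q\ge3$,*
$$\min\Big\{L,\frac{\sqrt m}{\alpha}\Big\}\lesssim D_q(\alpha,\delta)\lesssim\min\Big\{L,\frac{\sqrt{m\log(1/\delta)}}{\alpha}\Big\}.$$
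*For every $q\ge2$, $D_q(\alpha,0)\asymp\min\{L,m/\alpha\}$.*

The uniform shuffle is $(0,0)$-private and has displacement at most $L$. The rest follows from Thms. 4.2–4.5.

### 4.3 Utility Implications

The lower bounds for $\delta>0$ say that no small set of positions can collect half of the responses of any block.

**Theorem 4.2.** *Let a shuffler be $(\alpha,\delta)$-private on $q$ symbols, with $\delta\le\alpha^{2d+1}/m^4$. For a small constant $c>0$, put*
$$R=c\min\{L,m^{1/(d+2)}/\alpha\}\ \text{ if }q=2,\qquad R=c\min\{L,\sqrt m/\alpha\}\ \text{ if }q\ge3.$$
*For every block $v$ and every set $T$ of at most $KmR^d$ positions, the expected fraction of $v$'s responses that land in $T$ is less than $1/2$.*

Taking $T=B(v,R)$ shows that the responses of every block travel at least $R/2$ on average. The theorem also limits the preservation metric of Meehan et al.: no union of blocks with at most $KmR^d$ owners keeps three quarters of its responses with probability $3/4$.

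The two exponents come from different inputs. With three symbols, the adversary fills everything outside a group with the third symbol, so only about $m$ responses supply noise. With two symbols, the hard input is a random background. Shuffling leaves such a background random, so a regional total fluctuates by only about $\sqrt{mR^d}$. This must hide a shift of about $m/R$, which forces $R^{d+2}\gtrsim m$.

When $\delta=0$, two symbols are already as hard as any number.

**Theorem 4.3.** *Let a shuffler be $(\alpha,0)$-private on two symbols, and put $R=c\min\{L,m/\alpha\}$ for a small constant $c>0$. Every ball $T$ of radius in $[R,2R]$ keeps three quarters of its responses with probability at most $e^{-|T|/16}$. The displacement is $\gtrsim R$.*

### 4.4 Shuffling Mechanisms

Our shufflers first give each owner $i$ a random block $t_i$, called her *tag*. They then turn the tags into a permutation.

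**Matching step.** Let $n_v$ be the number of tags equal to $v$. Using only these numbers, partition $[n]$ into sets $I_v$ of sizes $n_v$ that minimize $\sum_v\sum_{x\in I_v}\operatorname{dist}(x,v)$. This is a minimum-cost matching problem. Independently for each $v$, send the owners tagged $v$ to $I_v$ by a uniformly random bijection.

For a scale $1\le R\le L$, define probability distributions on blocks by
$$\kappa_v(w)\propto e^{-\operatorname{dist}(v,w)/R}.$$
For an owner $i$ in block $v$, write $\kappa_i=\kappa_v$. The *baseline shuffler* draws the tags $t_i\sim\kappa_i$ independently.

**Theorem 4.4.** *The baseline shuffler has displacement $O(R)$. For a large constant $C$ and any alphabet, it is $(\alpha,0)$-private if $R\ge Cm/\alpha$. It is $(\alpha,\delta)$-private if $0<\delta\le1/2$ and $R\ge C\sqrt{m\log(1/\delta)}/\alpha$.*

**Key Insight.** Independent tags hide a move well when both symbols are common nearby. The difficult binary input is a clump of one symbol surrounded by the other. To protect it, we give each small patch of owners a shared random bias. We cancel this bias with a weak opposite bias over a much larger area, so that the expected tag counts $n_v$ do not change. If a symbol is concentrated in the patch, the cancellation barely affects it, and its counts receive noise proportional to the size of the clump. Otherwise the symbol is common in the larger area, and independent tags suffice. The shuffler does not need to know which case holds.

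**Algorithm Description.** For large constants $C_1,C_2$ and a small constant $c_0$, set
$$\lambda=C_2\log(1/\delta),\qquad \ell=C_1\lambda/\alpha,\qquad R=\ell\,m^{1/(d+2)},\qquad\beta=c_0\ell/R.$$
An *$s$-net* is a maximal set of blocks at pairwise distances greater than $s$. Fix an $\ell$-net $\mathcal J$ of *patch centers* and an $R$-net $\mathcal H$ of *hubs*. Define bumps and a partition of unity by
$$\psi_{v,s}(i)=\min\{1,(3-\operatorname{dist}(v,i)/s)_+\},\qquad \varphi_h=\psi_{h,R}\Big/\sum_{h'\in\mathcal H}\psi_{h',R}.$$
For $j\in\mathcal J$ and $h\in\mathcal H$, let
$$g_{jh}=\psi_{j,\ell}-\theta_{jh}\psi_{h,R},\qquad\theta_{jh}=\frac{\sum_i\psi_{j,\ell}(i)}{\sum_i\psi_{h,R}(i)},$$
so that $\sum_ig_{jh}(i)=0$. Let
$$\omega_{jh}=\begin{cases}e^{-(\operatorname{dist}(j,h)-5R)_+/\ell}&\text{if }\operatorname{dist}(j,h)\le6R,\\0&\text{otherwise.}\end{cases}$$
A *link* is an ordered pair of hubs $(h,h')$ at distance at most $7R$. Put $\nu_{hh'}=\kappa_h-\kappa_{h'}$.

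> **Algorithm 1: Shuffler for binary responses**
>
> 1. If $R>L$, return a uniformly random permutation.
> 2. For each $j\in\mathcal J$ and each link $(h,h')$, draw $Z_{jhh'}\in[-1,1]$ independently, with density proportional to $e^{-\lambda|z|}$.
> 3. Given $Z$, draw the tags independently, with $t_i$ distributed as
> $$p_i=\sum_h\varphi_h(i)\,\kappa_h+\beta\sum_{(h,h')}\sum_j Z_{jhh'}\,\omega_{jh}\,g_{jh}(i)\,\nu_{hh'}.\tag{1}$$
> 4. Return the permutation produced by the matching step.

**Theorem 4.5.** *For $0<\delta\le\alpha/m$, Alg. 1 is $(\alpha,\delta)$-private on two symbols and has displacement $O(m^{1/(d+2)}\log(1/\delta)/\alpha)$.*

**Note.** Def. 3.1 covers every sequence, so Thm. 4.5 assumes nothing about the local randomizers or the honesty of other owners. If one is willing to rely on LDP noise to make every symbol common, the exponent $1/(d+2)$ is available for larger alphabets too.

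**Proposition 4.6.** *Let $0<\delta\le\alpha/m$ and $0<\rho\le1$. Suppose that $R=C\big(m\log(1/\delta)/(\rho\alpha^2)\big)^{1/(d+2)}\le L$, where $C$ is a large constant. Let $\mathbf y,\mathbf y'$ differ by a move in $G$, and let $v$ be a block meeting $G$. If every symbol occurring in $G$ fills at least a $\rho$ fraction of $B(v,R)$, then the baseline shuffler satisfies $\mathcal A(\mathbf y)\approx_{\alpha,\delta}\mathcal A(\mathbf y')$.*

## 5 Conclusion

For regular populations, we have determined how far a data-independent $d_\sigma$-private shuffler must move the responses. Under approximate privacy the exponent changes between two symbols and three, and nowhere else. The bounds for $\delta>0$ leave a logarithmic gap, and we have not optimized the constants. Irregular group assignments and shufflers that read the responses are not covered.

## A Appendix

### A.1 Background Cntd.

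We record four consequences of regularity. The upper bound $|B(v,s)|\le Kms^d$ holds for all $s\ge1$, so such a ball contains at most $Ks^d$ blocks.

**(F1)** Put $K_1=5K^2$. If $1\le s\le L/K_1$, then $|B(v,K_1s)|\ge5Kms^d$.

**(F2)** Let $1\le s\le L$ and $t\ge s$. Every block is within distance $s$ of an $s$-net, and at most $O((t/s)^d)$ net points lie within distance $t$ of it. Indeed, the balls of radius $s/2$ around the net points are disjoint, and each has $\gtrsim ms^d$ owners.

**(F3)** We have $\kappa_v\le e^{2\operatorname{dist}(v,v')/R}\kappa_{v'}$, by the triangle inequality.

**(F4)** We have $\sum_w\kappa_v(w)\operatorname{dist}(v,w)\lesssim R$. The normalizing sum is $\gtrsim R^d$, and summing over annuli of width $R$ bounds the numerator by $O(R^{d+1})$.

The *histogram* records, for each symbol $a$ and block $w$, the number of owners with $y_i=a$ and $t_i=w$.

**Lemma A.1.** *The output of the matching step is a post-processing of the histogram, and $\sum_i\operatorname{dist}(i,\pi(i))\le2\sum_i\operatorname{dist}(i,t_i)$.*

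*Proof.* The histogram determines each set $I_v$ and the bag of responses placed in it. Each bag is arranged uniformly and independently, which proves the first claim. The partition $I_v=\{i:t_i=v\}$ is feasible, so optimality gives $\sum_i\operatorname{dist}(\pi(i),t_i)\le\sum_i\operatorname{dist}(i,t_i)$. Now apply the triangle inequality. ∎

### A.2 Proof of Thm. 4.4

The displacement bound follows from Lemma A.1 and (F4).

Let $y'_i=y_{\tau(i)}$, where $\tau$ permutes a group $G$. The histogram for $\mathbf y'$ has the law of the histogram for $\mathbf y$ when each owner $x$ draws her tag from $\kappa_{\tau^{-1}(x)}$. This changes $O(m)$ tag distributions. By (F3), each changes by a factor of at most $e^{2K/R}$ in either direction. Composition and Lemma A.1 give both privacy claims. ∎

### A.3 A Blanket Estimate

We encode signed measures on histograms as polynomials in variables $X_{a,w}$, with one monomial for each histogram. For a signed measure $\nu$ on blocks, put $[\nu]_a=\sum_w\nu(w)X_{a,w}$. If the tags are independent with laws $p_x$, the histogram has law
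$$P=\prod_x[p_x]_{y_x}.$$
Let $P^I$ be this product with the owners in $I$ omitted. We write
$$F=O(\epsilon)P+\operatorname{err}(\eta)$$
if $F=F_1+F_2$, where $|F_1|\lesssim\epsilon P$ coefficientwise and the absolute values of the coefficients of $F_2$ sum to $O(\eta)$. Such estimates can be added and averaged.

**Lemma A.2.** *Let $\lambda\ge1$, and let $\kappa$ be a distribution with $p_x\gtrsim\kappa$ for all $x$ in a set $U$. Let $N_a$ be the number of owners in $U$ with symbol $a$. Let $I\subseteq U$ have one or two elements. For $x\in I$, let $\nu_x$ have total mass zero and satisfy $|\nu_x|\lesssim\kappa$. Then*
$$\prod_{x\in I}[\nu_x]_{y_x}\,P^I=O\Big(\prod_{x\in I}\sqrt{\lambda/N_{y_x}}\Big)P+\operatorname{err}(e^{-\lambda}).$$

*Proof.* For $x\in U$, write $p_x=c\kappa+(1-c)\tilde p_x$, with a constant $c\in(0,1)$ and distributions $\tilde p_x$. Mark each owner of $U\setminus I$ independently with probability $c$, and mark all of $I$. Marked owners draw their tags from $\kappa$, unmarked owners of $U$ from $\tilde p_x$, and all others from $p_x$. In this experiment the histogram has law
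$$P^*=\prod_{x\in I}[\kappa]_{y_x}P^I\le c^{-2}P.$$

Write $\nu_x=f_x\kappa$, so that $f_x$ is bounded and has mean zero under $\kappa$. The left side of the lemma is the measure obtained by weighting the experiment by $\prod_{x\in I}f_x(t_x)$.

Condition on the marks, and let $k_a$ be the number of marked owners with symbol $a$. Permuting the tags of these owners changes neither their joint law nor the histogram. We may therefore replace the weight by its average over all such permutations. Let $\bar f_x$ be the mean of $f_x$ over the tags of the marked owners with symbol $y_x$. The averaged weight is always $O(1)$, and it equals:

- $\bar f_x$, if $I=\{x\}$;
- $\bar f_x\bar f_{x'}$, if $I=\{x,x'\}$ and $y_x\ne y_{x'}$;
- $\bar f_x\bar f_{x'}+O(1/k_a)$, if $I=\{x,x'\}$ and $y_x=y_{x'}=a$.

We claim that, with probability $1-O(e^{-\lambda})$, each $x\in I$ satisfies
$$|\bar f_x|\lesssim\sqrt{\lambda/N_{y_x}}\qquad\text{and}\qquad1/k_{y_x}\lesssim\lambda/N_{y_x}.$$
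This is trivial if $N_{y_x}$ is at most a large constant times $\lambda$. Otherwise, Hoeffding's inequality gives first $k_{y_x}\gtrsim N_{y_x}$ and then $|\bar f_x|\lesssim\sqrt{\lambda/k_{y_x}}$, each with that probability.

The outcomes satisfying the claim contribute the stated multiple of $P^*$. The others contribute total mass $O(e^{-\lambda})$. ∎

We will apply the lemma to a single swap. Let $y_i=1$ and $y_{i'}=0$, and let $P'$ be the law of the histogram after these two responses are exchanged. Put
$$\Delta=p_i-p_{i'},\qquad W(\nu)=[\nu]_1P^{\{i\}}-[\nu]_0P^{\{i'\}}.$$
Since $P'=([p_i]_1-[\Delta]_1)([p_{i'}]_0+[\Delta]_0)P^{\{i,i'\}}$, we have
$$P-P'=W(\Delta)+[\Delta]_1[\Delta]_0P^{\{i,i'\}}.\tag{2}$$

### A.4 Proof of Thm. 4.5

If $R>L$, the uniform shuffle has the stated properties, so assume $R\le L$. Take $C_1\ge K$ and $C_2$ large enough that $\lambda\ge1$. Then $\ell\ge\max\{K,\lambda\}$. The implied constants below do not depend on $C_1$ or $C_2$.

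**Step 1: the tag distributions.** By regularity, $\theta_{jh}\le\theta$ for all $j,h$, where $\theta=3^dK^2(\ell/R)^d$. By (F2), for every hub $h$ and owner $i$,
$$\sum_j\omega_{jh}\theta_{jh}\lesssim1,\qquad\sum_j\psi_{j,\ell}(i)\lesssim1.\tag{3}$$

A link $(h,h')$ contributes to $p_i$ only if $\operatorname{dist}(h,i)\le9R$. There are $O(1)$ such links, and each has $|\nu_{hh'}|\lesssim\kappa_i$ by (F3). Hence the second term of (1) is $O(\beta)\kappa_i$ in absolute value, and it has total mass zero. The first term is a probability distribution comparable to $\kappa_i$. For small $c_0$, it follows that $p_i$ is a probability distribution and
$$p_i\asymp\kappa_i\quad\text{for every value of }Z.\tag{4}$$
Lemma A.1 and (F4) now bound the displacement by $O(R)$.

**Step 2: reduction to one swap.** Fix a group $G$ and a binary sequence $\mathbf y$. Let $M$ be the smaller of the number of zeros and the number of ones in $G$. Then $M\lesssim m$, and we may assume $M\ge1$.

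Take $i,i'\in G$ with $y_i=1$ and $y_{i'}=0$. Let $P$ and $P'$ be the laws of the histogram given $Z$, before and after the swap. With expectations taken over $Z$, we will prove
$$\mathbb EP-\mathbb EP'=O\Big(\frac{\lambda}{\ell M}\Big)\mathbb EP+\operatorname{err}(mR^de^{-\lambda}).\tag{5}$$

This implies the theorem. For large $C_1$, the factor in (5) is at most $\alpha/M$. The effect of any move in $G$ is achieved by at most $M$ such swaps, and none of them changes $M$. Chaining (5) in both directions gives $\approx_{\alpha,\eta}$ for the histograms, with $\eta\lesssim m^2R^de^{-\lambda}$. We have $m\le1/\delta$, $R\le C_1\lambda/\delta$ and $e^{-\lambda}=\delta^{C_2}$. So $\eta\le\delta$ for large $C_2$, and Lemma A.1 applies.

To prove (5), fix $j\in\mathcal J$ within distance $\ell$ of $i$. Put $\kappa=\kappa_j$ and $U=B(j,9R)$. Then:

- $\psi_{j,\ell}=1$ on $G$;
- $U$ contains the support of $g_{jh}$ whenever $\omega_{jh}>0$;
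- $p_x\asymp\kappa$ for all $x\in U$, by (4) and (F3).

Thus Lemma A.2 applies for every value of $Z$, and $N:=\min\{N_0,N_1\}\ge M$.

**Step 3: the difference of the two tag distributions.** Call a link $(h,h')$ *active* if $\omega_{jh}>0$. There are $O(1)$ active links, and each has $|\nu_{hh'}|\lesssim\kappa$.

**Lemma A.3.** *We can write*
$$\Delta=\sum_{(h,h')\text{ active}}\gamma_{hh'}\nu_{hh'}+\nu_0,$$
*where $\nu_0$ has mass zero, $|\nu_0|\lesssim\kappa/(mR)$, and each $\gamma_{hh'}$ is an affine function of $Z$ with*
$$|\gamma_{hh'}|+|\partial\gamma_{hh'}/\partial Z_{jhh'}|\lesssim\omega_{jh}/R.$$
*In particular, $|\Delta|\lesssim\kappa/R$.*

*Proof.* We treat the three sources of $\Delta$ in (1) separately. Each contributes an affine function of $Z$ to the coefficient of $\nu_{hh'}$. We bound the sum of the absolute values of that function's coefficients, which controls both its value and its derivative.

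*The partition of unity.* Fix a hub $h_*$ with $\varphi_{h_*}(i)>0$. The contribution is $\sum_h(\varphi_h(i)-\varphi_h(i'))(\kappa_h-\kappa_{h_*})$. The bumps $\psi_{h,R}$ are $1/R$-Lipschitz, have bounded overlap and sum to at least $1$. So each coefficient is $O(1/R)$. It vanishes unless $\operatorname{dist}(h,i)\le4R$, and in that case $(h,h_*)$ is a link with $\omega_{jh}=1$.

*The large bumps.* By (3), their contribution to the coefficient of $\nu_{hh'}$ is $O(\beta/R)$. It too vanishes unless $\operatorname{dist}(h,i)\le4R$, in which case $\omega_{jh}=1$.

*The small bumps.* Only $O(1)$ centers $j'$ have $\psi_{j',\ell}(i)\ne\psi_{j',\ell}(i')$, and all of them lie within $5\ell$ of $j$. Each contributes $O(\beta\omega_{j'h}/\ell)=O(\omega_{j'h}/R)$. If $\omega_{jh}>0$, then $\omega_{j'h}\le e^5\omega_{jh}$, as required. If $\omega_{jh}=0$, then
$$\omega_{j'h}\le e^{5-R/\ell}=e^{5-m^{1/(d+2)}}\lesssim1/m.$$
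We put these last terms into $\nu_0$. They involve $O(1)$ links, all within $O(R)$ of $j$, so (F3) gives the bound on $\nu_0$. ∎

By Lemma A.2, the last term of (2) is $O(\lambda/(R^2M))P+\operatorname{err}(e^{-\lambda})$, which is within the bound (5). It remains to bound $\mathbb EW(\Delta)$. There are two cases, and which one holds does not depend on $Z$.

**Step 4: both symbols are common.** Suppose $\theta N>M/2$. Lemma A.2 gives
$$W(\Delta)=O\big(R^{-1}\sqrt{\lambda/N}\big)P+\operatorname{err}(e^{-\lambda}).$$
Since $m(\ell/R)^{d+2}=1$,
$$\frac1R\sqrt{\frac\lambda N}\lesssim\frac{\sqrt{\lambda M\theta}}{RM}\lesssim\frac{\sqrt{\lambda\,m(\ell/R)^{d+2}}}{\ell M}=\frac{\sqrt\lambda}{\ell M}.$$
Averaging over $Z$ proves (5).

**Step 5: one symbol is rare.** Suppose $\theta N\le M/2$. By Lemma A.2,
$$W(\nu_0)=O\big(\sqrt\lambda/(mR)\big)P+\operatorname{err}(e^{-\lambda}),$$
which is within the bound (5). It therefore suffices to treat one active link $(h,h')$. Abbreviate $\nu=\nu_{hh'}$, $\gamma=\gamma_{hh'}$, $g=g_{jh}$, $\omega=\omega_{jh}$ and $z=Z_{jhh'}$.

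Since $g$ sums to zero and there are only two symbols, we can define
$$\mu=\sum_{x:\,y_x=1}g(x)=-\sum_{x:\,y_x=0}g(x).$$
Consider the symbol that occurs $N$ times in $U$. It occurs at least $M$ times in $G$, where $\psi_{j,\ell}=1$. The sum of $g$ over its owners is therefore at least $M-\theta N$. Hence
$$|\mu|\ge M/2.\tag{6}$$

Differentiating the product $P$ gives
$$\frac{\partial_zP}{\beta\omega}=\sum_{x\in U}g(x)\,[\nu]_{y_x}P^{\{x\}}.$$
For $x\in U\setminus\{i\}$ with $y_x=1$, Lemma A.2 gives
$$[\nu]_1P^{\{x\}}-[\nu]_1P^{\{i\}}=[\nu]_1[p_i-p_x]_1P^{\{i,x\}}=O(\lambda/N_1)P+\operatorname{err}(e^{-\lambda}).$$
The same holds for $y_x=0$, with $i'$ and $N_0$ in place of $i$ and $N_1$. There are at most $N_1$ and $N_0$ terms of the two kinds. Also $|g|\lesssim1$ and $|U|\lesssim mR^d$. Summing, we obtain
$$\frac{\partial_zP}{\beta\omega}=\mu W(\nu)+O(\lambda)P+\operatorname{err}(mR^de^{-\lambda}).$$
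Multiply by $\gamma/\mu$, which is $O(1/(RM))$ by Lemma A.3 and (6). This gives
$$\gamma W(\nu)=\frac{\gamma\,\partial_zP}{\beta\omega\mu}+O\Big(\frac\lambda{RM}\Big)P+\operatorname{err}(mR^de^{-\lambda}).\tag{7}$$

We now integrate by parts in $z$. Its density has logarithmic derivative $-\lambda\operatorname{sgn}z$ and is at most $\lambda e^{-\lambda}$ at $z=\pm1$. Since $P$ has total mass one, Lemma A.3 gives
$$\begin{aligned}\mathbb E[\gamma\,\partial_zP]&=\mathbb E\big[(\lambda\gamma\operatorname{sgn}z-\partial_z\gamma)P\big]+\operatorname{err}(\lambda\omega e^{-\lambda}/R)\\&=O(\lambda\omega/R)\,\mathbb EP+\operatorname{err}(\lambda\omega e^{-\lambda}/R).\end{aligned}$$
The denominator in (7) is deterministic, and $\beta\omega|\mu|\gtrsim\ell\omega M/R$. Therefore
$$\mathbb E[\gamma W(\nu)]=O\Big(\frac\lambda{\ell M}\Big)\mathbb EP+\operatorname{err}(mR^de^{-\lambda}).$$
Summing over the $O(1)$ active links proves (5). ∎

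### A.5 Proof of Prop. 4.6

Take $U=B(v,R)$, $\kappa=\kappa_v$ and $\lambda=3\log(1/\delta)$. For large $C$ we have $G\subseteq U$. The move is a product of $O(m)$ swaps within $G$, and swaps of equal symbols have no effect.

For each remaining swap, (F3) gives $|\Delta|\lesssim\kappa/R$, and both symbols occur $\gtrsim\rho mR^d$ times in $U$. Apply (2) and Lemma A.2 to these two symbols. We get
$$P-P'=O(\epsilon+\epsilon^2)P+\operatorname{err}(e^{-\lambda}),\qquad\epsilon=\sqrt{\lambda/(\rho mR^{d+2})}\lesssim\alpha/(Cm).$$
For large $C$, chaining the swaps gives privacy loss at most $\alpha$ and additive error $O(m\delta^3)\le\delta$. Lemma A.1 completes the proof. ∎

### A.6 Proof of Thm. 4.2

**Lemma A.4.** *Let $F\approx_{\epsilon,\eta}F'$ take values in an interval of length $b$, with $\epsilon\le1$. Then*
$$|\mathbb EF-\mathbb EF'|\le2\epsilon\sqrt{\operatorname{Var}F}+2\eta b,\qquad\operatorname{Var}F'\le e^\epsilon\operatorname{Var}F+\eta b^2.$$

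*Proof.* For $f\ge0$, integrating over level sets gives $|\mathbb Ef(F')-\mathbb Ef(F)|\le(e^\epsilon-1)\mathbb Ef(F)+\eta\max f$. Apply this to the positive part, the negative part and the square of $x\mapsto x-\mathbb EF$. ∎

Fix a nonempty $T\subseteq[n]$ and let $S=\pi^{-1}(T)$. For numerical symbols, the sum of the output over $T$ is $F(\mathbf y)=\sum_{i\in S}y_i$. Let $u(v)$ be the average of $\Pr[i\in S]$ over the owners $i$ of block $v$. The next two lemmas show that $u$ varies slowly.

**Lemma A.5.** *If $q\ge3$, adjacent blocks satisfy $|u(v)-u(v')|\le2\alpha/\sqrt m+4\delta$.*

*Proof.* Name three of the symbols $-1,0,1$. Choose distinct owners $i_1,\dots,i_m$ in $v$ and $i'_1,\dots,i'_m$ in $v'$. For $s\in\{\pm1\}^m$, let $\mathbf y^s$ equal $s_t$ at $i_t$, $-s_t$ at $i'_t$, and $0$ elsewhere. Any two of these sequences are neighbors. We have
$$F(\mathbf y^s)=\sum_ts_t\xi_t\in[-m,m],\qquad\xi_t=\mathbf 1_S(i_t)-\mathbf 1_S(i'_t).$$
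The average of $\mathbb EF(\mathbf y^s)^2$ over $s$ is $\sum_t\mathbb E\xi_t^2\le m$. So some $s$ has $\operatorname{Var}F(\mathbf y^s)\le m$. Use Lemma A.4 to compare this $s$ with the all-plus and all-minus vectors. This gives $|\sum_t\mathbb E\xi_t|\le2\alpha\sqrt m+4\delta m$. Now average over the choice of owners. ∎

**Lemma A.6.** *If $q=2$, $\alpha\ge1/L$ and $\delta|T|^2\le\alpha$, adjacent blocks satisfy*
$$|u(v)-u(v')|\lesssim\frac\alpha m\sqrt{\alpha^d|T|+m}.$$

*Proof.* Put $\zeta^2=\alpha^d|T|+m$. For $f\in\mathbb R^n$, let $Q(f)=\operatorname{Var}\sum_{i\in S}f_i$. This is a nonnegative quadratic form. Because $|S|=|T|$, adding a constant vector to $f$ does not change it.

*The background.* Let $r=\lfloor1/(20\alpha)\rfloor$. Put $\Lambda=B(v,r)$ if $r\ge1$, and $\Lambda=v\cup v'$ if $r=0$. In both cases $\rho:=m/|\Lambda|\lesssim\alpha^d$.

Let $\mathbf b$ vanish on $\Lambda$ and have independent Bernoulli$(\rho)$ entries elsewhere. Put $\bar{\mathbf y}=\mathbf b+\rho\mathbf 1_\Lambda$. The entries of $\bar{\mathbf y}-\rho\mathbf 1$ are independent and centered, with variances at most $\rho$. Hence
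$$\mathbb E_{\mathbf b}Q(\bar{\mathbf y})\le\rho\sum_i\operatorname{Var}\mathbf 1_S(i)\le\rho|T|.$$
Fix $\mathbf b$ with $Q(\bar{\mathbf y})\le\rho|T|$. For an $m$-element set $A\subseteq\Lambda$, put $\mathbf y_A=\mathbf b+\mathbf 1_A$. We claim that
$$Q(\mathbf y_A)\lesssim\zeta^2\quad\text{for every $m$-element set }A\subseteq v.\tag{8}$$

*Proof of (8) when $r=0$.* Choose $A$ uniformly among the $m$-subsets of $\Lambda$. For fixed $S$, the hypergeometric variable $|A\cap S|$ has variance at most $m/4$. Thus
$$\mathbb E_AQ(\mathbf y_A)=Q(\bar{\mathbf y})+\mathbb E_AQ(\mathbf 1_A-\rho\mathbf 1_\Lambda)\le\rho|T|+m/4.$$
All the sequences $\mathbf y_A$ are neighbors, so Lemma A.4 gives (8).

*Proof of (8) when $r\ge1$.* Suppose that $A$ lies in one block of $\Lambda$, and that the $m$-set $A''$ lies in that block together with at most one other block of $\Lambda$. Then $\mathbf y_A$ and $\mathbf y_{A''}$ are at most $2r$ moves apart. To see this, join the two blocks by a simple path of length at most $2r$ inside $\Lambda$, and carry the required ones along it. This is possible because the other blocks on the path hold only zeros and have at least $m$ positions. Consequently
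$$F(\mathbf y_A)\approx_{1/10,\ \delta/\alpha}F(\mathbf y_{A''}).$$
Lemma A.4 and the hypothesis on $\delta$ give
$$Q(\mathbf y_A)\le e^{1/10}Q(\mathbf y_{A''})+1.\tag{9}$$

Choose a block of $\Lambda$ with probability proportional to its size, and let $A$ be a uniform $m$-subset of it. Then $\mathbb E\mathbf y_A=\bar{\mathbf y}$. Put $V=\mathbb EQ(\mathbf y_A)$.

Let $A'$ be an independent copy of $A$, and pair the elements of $A\setminus A'$ with those of $A'\setminus A$. Form $A''$ from $A\cap A'$ and one element of each pair, chosen by independent fair coins. Given $A$ and $A'$, the mean of $\mathbf y_{A''}$ is $(\mathbf y_A+\mathbf y_{A'})/2$, and each coin adds at most $1/4$ to the expectation of $Q$. Therefore
$$\mathbb EQ(\mathbf y_{A''})\le\mathbb EQ\Big(\frac{\mathbf y_A+\mathbf y_{A'}}2\Big)+\frac m4=\frac V2+\frac{Q(\bar{\mathbf y})}2+\frac m4.$$
Take expectations in (9). Since $e^{1/10}/2<1$, we obtain $V\lesssim\zeta^2$. So some $m$-set $A''$ contained in a single block of $\Lambda$ has $Q(\mathbf y_{A''})\lesssim\zeta^2$. A second application of (9) gives (8).

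*Conclusion.* For $m$-sets $A\subseteq v$ and $A'\subseteq v'$, the sequences $\mathbf y_A$ and $\mathbf y_{A'}$ are neighbors. By (8) and Lemma A.4,
$$\big|\mathbb E|S\cap A|-\mathbb E|S\cap A'|\big|\lesssim\alpha\zeta+\delta|T|\lesssim\alpha\zeta.$$
Averaging over $A$ and $A'$ gives $m|u(v)-u(v')|\lesssim\alpha\zeta$. ∎

*Proof of Thm. 4.2.* Let $|T|\le KmR^d$, and let $s$ be the largest change of $u$ between adjacent blocks. We first show that $Rs\lesssim c$.

For $q\ge3$ this follows from Lemma A.5. For $q=2$ we may replace $\alpha$ by $\max\{\alpha,1/L\}$, which preserves the hypotheses and leaves $R$ unchanged. For small $c$ we have $|T|\le m^2\alpha^{-d}$, so $\delta|T|^2\le\alpha$. Lemma A.6 then gives
$$Rs\lesssim\frac{(\alpha R)^{(d+2)/2}+\alpha R}{\sqrt m}\lesssim c.$$

Choose $c$ so small that $K_1Rs\le1/4$ and $K_1R\le L$. Since $m$ and $L$ are large, $R\ge1$. If $u(v)\ge1/2$, then $u\ge1/4$ on every block of $B(v,K_1R)$. By (F1),
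$$|T|=\sum_i\Pr[i\in S]\ge\tfrac14|B(v,K_1R)|\ge\tfrac54KmR^d,$$
a contradiction. ∎

### A.7 Proof of Thm. 4.3

Take $c\le1/(2K_1)$. As before, $R\ge1$. Let $T=B(v,s)$ with $s\in[R,2R]$, and let $S=\pi^{-1}(T)$.

For any set $S_0$, the probability $\Pr[S=S_0]$ is the probability that the input $\mathbf 1_{S_0}$ produces the output $\mathbf 1_T$. It therefore changes by a factor of at most $e^\alpha$ when a move is applied to $S_0$.

By (F1), there is a set $T'\subseteq B(v,2K_1R)\setminus T$ with $|T'|=|T|$. List $T$ and $T'$ block by block, and pair them in order. The pairs split into $O(R^d)$ batches, each consisting of at most $m$ pairs between the same two blocks.

Any subset of the pairs in a batch can be exchanged in $O(R)$ moves. To do so, carry the entries along a shortest path to the block next to their target, exchange them, and undo the carrying. Hence every element of the group $\Gamma$ generated by the pair exchanges is a product of at most $t=O(R^{d+1})$ moves.

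Let $\tau$ be uniform in $\Gamma$. For any fixed $S_0$ of size $|T|$, the variable $|\tau(S_0)\cap T|$ is a sum of $|T|$ independent indicators. Its mean is $|S_0\cap(T\cup T')|/2\le|T|/2$. Privacy and Hoeffding's inequality give
$$\Pr\big[|S\cap T|\ge\tfrac34|T|\big]\le e^{\alpha t}\Pr\big[|\tau(S)\cap T|\ge\tfrac34|T|\big]\le e^{\alpha t-|T|/8}.$$
Since $\alpha t\lesssim cmR^d\lesssim c|T|$, this is at most $e^{-|T|/16}$ for small $c$. This proves the first claim.

In particular, at least $|T|/8\gtrsim mR^d$ responses leave $T$ in expectation. Choose $s$ uniformly from $[R,2R]$ and sum over all blocks $v$. There are $\gtrsim n/m$ blocks, so the expected number of departures is $\gtrsim nR^d$.

On the other hand, owner $i$ lies in $B(v,2R)$ for only $O(R^d)$ blocks $v$. Given $\pi$, for each such $v$ the probability that $i\in B(v,s)$ and $\pi(i)\notin B(v,s)$ is at most $\operatorname{dist}(i,\pi(i))/R$. Therefore
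$$nR^d\lesssim R^{d-1}\sum_i\mathbb E\operatorname{dist}(i,\pi(i)),$$
and the displacement is $\gtrsim R$. ∎
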